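# On the Hardness of Certifying Independence in Mixture Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recommendation algorithms of Kleinberg and Sandler come with guarantees that depend on the *independence coefficient* $\Gamma=\min_{x\ne0}\|Wx\|_1/\|x\|_1$ of a weight matrix $W$. We study how well this coefficient can be bounded in polynomial time. For real matrices whose columns have unit $L_1$ norm, we find a sharp boundary. For constants $0<\gamma'<\gamma<1$, one linear program distinguishes $\Gamma\ge\gamma$ from $\Gamma\le\gamma'$ if $\gamma'<2\gamma-1$, and the problem is NP-hard if $\gamma'>2\gamma-1$.

For the nonnegative matrices that define mixture models, we prove NP-hardness whenever $\gamma'>(3\gamma-1)/2$, and in particular for all constants $0<\gamma'<\gamma<1/3$. Assuming Gap-ETH, no polynomial-time algorithm approximates the independence of $k$ clusters within a factor $k^{o(1)}$, whereas the linear program comes within $\sqrt k$.

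**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Algorithms, theory

**Keywords:** Mixture models, $L_1$ condition number, generalized pseudoinverse, hardness of approximation

## 1. INTRODUCTION

**Mixture models.** In a mixture model for collaborative filtering, each of $k$ clusters is a probability distribution over $M$ items. These distributions form the columns of a *weight matrix* $W$, and a user with preference vector $p$ draws her selections from $Wp$. Kleinberg and Sandler [14] showed that when $W$ is known, near-optimal recommendations can be made from a number of selections independent of $M$, under two hypotheses. The first bounds the *cluster imbalance*, the largest ratio between the maximum entries of two columns. The second requires that

$$\Gamma(W)=\min_{x\neq0}\frac{\|Wx\|_1}{\|x\|_1}$$

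be bounded away from zero. They extended this coefficient to arbitrary collections of vectors and proposed it for further study.

The first hypothesis can be checked by inspection. Checking the second means minimizing over a nonconvex set, and the spectral tools available for the $L_2$ norm do not apply. Arora et al. [2], who carried the method over to topic models, report that they do not know the coefficient of the matrices in their experiments. They work with a weaker quantity that a linear program can compute.

The technique of [14] does suggest a test. A *generalized pseudoinverse* of $W$ is a matrix $B$ with $BW=I$, and one with short columns proves that $\Gamma$ is large. We ask how far such a test can be improved by any efficient method.

**The problem.** Call a real matrix *normalized* if each column has $L_1$ norm 1. Weight matrices are the nonnegative normalized matrices. In the problem $\mathrm{Gap}(\gamma,\gamma')$ we are given a rational normalized matrix with $k$ columns, and must distinguish $\Gamma\ge\gamma$ from $\Gamma\le\gamma'$. We allow $\gamma'$ to depend on $k$, in which case $k$ is understood to be large.

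The closest earlier result we know is due to Dobson, Jog and Shiu [8]. They consider the *observability constant* of a stochastic matrix, which is the same minimum taken over vectors with coordinate sum zero. They prove that computing it exactly is NP-hard, by a reduction from uniform sparsest cut.

Two neighboring problems have also been studied. Computing $\Gamma$ amounts to finding the largest cube $[-s,s]^k$ inside the zonotope $W^T[-1,1]^M$, and zonotope containment is coNP-complete [15]; see [16] for its approximability. Bhattiprolu [5] studies the inapproximability of the distortion between the $L_1$ and $L_2$ norms on a subspace. That problem concerns a different scale, since any normalized basis of a nearly Euclidean subspace has $\Gamma=O(k^{-1/2})$.

**Our Results.** Our first result classifies the problem for constants $0<\gamma'<\gamma<1$, apart from one boundary line (Corollary 4.6).

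- If $\gamma'<2\gamma-1$, then $\mathrm{Gap}(\gamma,\gamma')$ is solved by computing a single generalized pseudoinverse.
- If $\gamma'>2\gamma-1$, then $\mathrm{Gap}(\gamma,\gamma')$ is NP-hard.

Thus for normalized matrices there is a threshold at $1/2$. A matrix with $\Gamma\ge0.51$ has an efficiently computable proof that $\Gamma\ge0.02$. Matrices with $\Gamma\ge0.49$ cannot be efficiently told apart from those with $\Gamma$ below any given positive constant, unless P = NP.

Our second result concerns weight matrices and the size of the gap (Theorem 4.5). Fix $\gamma<1/3$. Even for weight matrices of cluster imbalance 1, no polynomial-time algorithm solves $\mathrm{Gap}(\gamma,\gamma')$ in the following cases.

| Value of $\gamma'$ | Assumption |
|---|---|
| any constant in $(0,\gamma)$ | $\mathrm P\ne\mathrm{NP}$ |
| $2^{-(\log k)^{1-\eta}}$, for any fixed $\eta\in(0,1)$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ |
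| $k^{-\alpha/\log\log\log k}$, for some $\alpha>0$ | ETH |
| any function $k^{-o(1)}$ below $\gamma$ | Gap-ETH |

For general normalized matrices the same holds for every $\gamma<1/2$. The pseudoinverse test loses at most a factor $\sqrt k$, so under Gap-ETH a polynomial loss is both achievable and necessary. The results for weight matrices also hold for the observability constant.

The semi-omniscient algorithm of [14] never computes $\Gamma$, so its correctness and running time are unaffected. Our lower bounds concern verifying its hypothesis.

## 2. INDEPENDENCE: OVERVIEW

We first explain the idea of the reduction, and then record two elementary transformations. Throughout, $\|\cdot\|$ is the $L_1$ norm. For a matrix it is the induced operator norm, which equals the largest $L_1$ norm of a column.

**Two approaches that fall short.** Graph expansion is a natural source of hard instances. However, Cheeger's inequality efficiently separates constant expansion from expansion tending to zero. Tensor powers are the usual way to enlarge a gap for a norm problem (see e.g. [4]). But they replace $\Gamma$ by $\Gamma^t$, so both sides of the gap tend to zero. We need one side to stay fixed.

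**Where the threshold comes from.** We arrange the columns in layers. Apart from the first layer, each column has two parts, of mass $\theta$ and $1-\theta$. The first part of layer $j$ occupies the same rows as the second part of layer $j+1$. A formula $\varphi$ controls whether these parts can cancel.

If $\varphi$ is far from satisfiable, almost none of the first part can be cancelled. Then $\Gamma$ is at least about $\theta$, however many layers there are. If $\varphi$ is satisfiable, a suitable vector in layer $j$ is cancelled exactly by one in layer $j+1$ that is $\theta/(1-\theta)$ times as long. For $\theta<1/2$ these lengths decrease geometrically, and only the last layer leaves a residue.

**Moving the gap.** It will be enough to work below the threshold, for the following reason.

LEMMA 2.1. *Let $W$ be normalized and $0\le\eta\le1$. Let $W'$ be obtained by stacking $\eta I$ on top of $(1-\eta)W$. Then $W'$ is normalized and $\Gamma(W')=\eta+(1-\eta)\Gamma(W)$.*

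*Proof.* For every $x$ we have $\|W'x\|=\eta\|x\|+(1-\eta)\|Wx\|$. ■

**Removing signs.** Our construction has negative entries. The next lemma turns it into a mixture model.

LEMMA 2.2. *Fix a rational $a\in(0,1)$. From a normalized matrix $W$ with $k$ columns one can construct, in polynomial time, a weight matrix $\widetilde W$ with $2k$ columns and cluster imbalance 1, such that:*

1. *if $\Gamma(W)\ge a$, then $\Gamma(\widetilde W)\ge a/(1+a)$;*
2. *$\Gamma(\widetilde W)\le\Gamma(W)$, and this is witnessed by a vector with coordinate sum zero.*

*Proof.* Write $W=W^+-W^-$ for the decomposition into positive and negative parts, and set

$$\widetilde W=\frac1{1+a}\begin{pmatrix}W^+&W^-\\W^-&W^+\\aI&aI\end{pmatrix}.$$

This is a weight matrix. On the input $(x,x')$, the first two blocks of the output differ by $W(x-x')/(1+a)$. Hence if $\Gamma(W)\ge a$,

$$(1+a)\|\widetilde W(x,x')\|\ \ge\ a\|x-x'\|+a\|x+x'\|\ \ge\ a(\|x\|+\|x'\|).$$

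For the second claim, note that $\|\widetilde W(x,-x)\|=2\|Wx\|/(1+a)$.

Finally, split each row of the first two blocks into $\lceil1/a\rceil$ equal parts. This changes none of the norms above, and the largest entry of every column is now $a/(1+a)$. ■

A nonzero vector with sum zero is a multiple of $p-p'$, where $p$ and $p'$ are preference vectors with disjoint supports. So in our hard instances, either every two users with no cluster in common have item distributions at total variation distance at least $\gamma$, or some two such users are at distance at most $\gamma'$.

## 3. A LINEAR PROGRAMMING CERTIFICATE

The linear program of [14] minimizes the largest entry of a generalized pseudoinverse. We minimize the largest column norm instead; in the language of zonotopes this is the relaxation of Sadraddini and Tedrake [20]. Put

$$\Lambda(W)=\frac1{\min\{\|B\|:BW=I\}},$$

with $\Lambda(W)=0$ if no such $B$ exists.

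A theorem of Dor [9] on projections in $L_1$ gives a dimension-free lower bound on $\Lambda$ when $\Gamma>1/\sqrt2$. We follow his plan of using random signs to find a diagonally dominant system. The following estimate lets us reach $1/2$.

LEMMA 3.1. *For $a\in\mathbb R^k$ and independent uniform signs $\sigma_c$,*

$$\mathbf E\Big|\sum_c\sigma_ca_c\Big|\le\max\{\|a\|_\infty,\ \|a\|/2\}.$$

*Proof.* Both sides are homogeneous and the left side is convex. It therefore suffices to check the vertices of $\{a:\|a\|_\infty\le1,\ \|a\|\le2\}$. A vertex has one or two nonzero entries, each equal to $\pm1$, and there the left side equals 1. ■

THEOREM 3.2. *Every normalized matrix with $k$ columns satisfies*

$$\max\{2\Gamma-1,\ \Gamma/\sqrt k\}\ \le\ \Lambda\ \le\ \Gamma.$$

*Proof.* We may assume $\Gamma>0$. If $BW=I$ then $\|x\|\le\|B\|\,\|Wx\|$, so $\Lambda\le\Gamma$.

The Kadec–Snobar theorem [13] states that every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$. Projecting onto the range of $W$ and then inverting $W$ gives $\Lambda\ge\Gamma/\sqrt k$.

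Now suppose $\Gamma>1/2$. Let $\pi$ be a probability vector on the columns, and put $a_i=(W_{ic}\pi_c)_c$, so that $\sum_i\|a_i\|=1$. Applying $W$ to the random vector $(\sigma_c\pi_c)_c$ and using Lemma 3.1 in each row, we get

$$\Gamma\le\frac12+\frac12\sum_i\max\{0,\ 2\|a_i\|_\infty-\|a_i\|\}.\tag{1}$$

Let $h$ range over the nonnegative $k\times M$ matrices with column sums at most 1, and define

$$m_c(h)=\sum_i|W_{ic}|\Big(h_{ci}-\sum_{d\ne c}h_{di}\Big).$$

Then $\sum_c\pi_cm_c(h)=\sum_{i,d}h_{di}\,(2|a_{id}|-\|a_i\|)$. The maximum of this expression over $h$ is the sum in (1), and hence is at least $2\Gamma-1$. By the minimax theorem, a single $h$ has $m_c(h)\ge2\Gamma-1$ for every $c$.

Set $H_{ci}=h_{ci}\,\mathrm{sgn}\,W_{ic}$. Then $\|H\|\le1$, and

$$(HW)_{cc}-\sum_{d\neq c}|(HW)_{dc}|\ \ge\ m_c(h)\ \ge\ 2\Gamma-1 .$$

It follows that $\|HWx\|\ge(2\Gamma-1)\|x\|$ for all $x$. So $B=(HW)^{-1}H$ is a generalized pseudoinverse of norm at most $1/(2\Gamma-1)$. ■

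ALGORITHM 1 (CERTIFYING INDEPENDENCE).

**Input:** A normalized matrix $W$.

**Output:** The lower bound $\Lambda(W)$ on $\Gamma(W)$.

**Description:**

1. *By linear programming, minimize $s$ subject to $BW=I$ and $\sum_c|B_{ci}|\le s$ for all $i$.*
2. *Return $1/s$, or 0 if the program is infeasible.*

## 4. HARDNESS

We use the following standard facts and assumptions.

- *Gap-3SAT.* The input is a 3CNF formula on $n$ variables, each occurring in at least one and at most $\Delta$ clauses. The formula is promised to be either satisfiable or *$\delta$-unsatisfiable*, meaning that every assignment falsifies at least a $\delta$ fraction of the clauses. For suitable constants $\delta>0$ and $\Delta$, distinguishing the two cases is NP-hard [3, 18]. Moreover, 3SAT with $m$ clauses reduces to it in polynomial time with $m\le n\le m\,\mathrm{polylog}\,m$ [6].
- *ETH* implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [12]. *Gap-ETH* [7, 17], in its bounded-occurrence form, asserts that for some constants $\delta,\Delta$ and $\kappa>0$, Gap-3SAT cannot be solved in time $O(2^{\kappa n})$.
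- *Parallel repetition* [19]. If a two-player game has value at most $1-\zeta$ and answer sets of size at most $s$, its $r$-fold repetition has value at most $w^r$, where $w<1$ depends only on $\zeta>0$ and $s$.
- *Expanders* (see [6]). For each $\lambda>0$ there are arbitrarily large constant degrees for which one can construct in polynomial time, for every $n$, a regular multigraph on $n$ vertices whose walk matrix has second singular value at most $\lambda$.

Constants below may depend on $\delta$ and $\Delta$.

### 4.1 Construction

Fix $0<\gamma<1/2$, and choose rationals $\theta<1/2$ and $\varepsilon>0$ with $\theta-\varepsilon\ge\gamma$. Let $\varphi$ be an instance of Gap-3SAT on $n$ variables, and let $1\le t\le n$.

**The game.** Join two variables if they share a clause. Add loops, at least one at each variable, to make this graph $3\Delta$-regular. As in [6], superimpose an expander; we take one of degree at least $18\Delta/\varepsilon$ and second singular value at most $\varepsilon/6$. The result is a regular multigraph of constant degree $D$ whose walk matrix $G$ has second singular value at most $\varepsilon/3$.

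Write $u(1),\dots,u(D)$ for the neighbors of $u$, with multiplicity. A *label* of $u$ is a $0/1$ assignment $\ell$ to these variables that satisfies every clause containing $u$.

In the game, the referee picks $u\in[n]$ and $i\in[D]$ uniformly. The first player receives $u$ and answers with an assignment to its neighbors. The second receives $u(i)$ and answers with a bit. They win if the assignment is a label of $u$ and gives that bit to $u(i)$.

Suppose $\varphi$ is $\delta$-unsatisfiable. The second player's strategy is an assignment, and at least $\delta n/(3\Delta)$ variables occur in clauses that it falsifies. When $u$ is such a variable, the players lose with probability at least $1/D$. So the value is at most $1-\delta/(3\Delta D)$. Fix a constant $r$ such that, for every $\delta$-unsatisfiable formula, the $r$-fold repeated game has value at most $\varepsilon^5/64$.

**The two parts of a column.** Define the index sets

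$$X_0=[n]\times\{0,1\},\qquad Z_0=\{(u,\ell):\ell\text{ is a label of }u\},\qquad Y_0=[n]\times[D]\times\{0,1\}.$$

Define $R_0:\mathbb R^{X_0}\to\mathbb R^{Y_0}$ and $A_0:\mathbb R^{Z_0}\to\mathbb R^{Y_0}$ by

$$(R_0x)(u,i,b)=\frac{x(u(i),b)}{D},\qquad (A_0z)(u,i,b)=\frac1{2D}\sum_\ell(-1)^{b\,\ell(u(i))}z(u,\ell).$$

Both matrices are normalized, and the columns of $R_0$ have disjoint supports. Let $R=R_0^{\otimes r}$ and $A=A_0^{\otimes r}$, with index sets $X=X_0^r$, $Z=Z_0^r$ and $Y=Y_0^r$. These matrices are also normalized, and $\|Rx\|=\|x\|$ for all $x$.

**The layers.** For $0\le j\le t$, layer $j$ is indexed by $Z^j\times X^{t-j}$. Let $R^{(j)}$ and $A^{(j)}$ denote $R$ and $A$ acting on position $j+1$ of the $t$ positions, with the identity on the others. We define a matrix $W_t$ that maps $f=(f_0,\dots,f_t)$ to the following $t+1$ blocks:

$$\begin{aligned}
&R^{(0)}f_0-(1-\theta)A^{(0)}f_1,\\
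\theta&R^{(j)}f_j-(1-\theta)A^{(j)}f_{j+1}\qquad(1\le j<t),\\
\theta&f_t .
\end{aligned}\tag{2}$$

For $j<t$, block $j$ is indexed by $Z^j\times Y\times X^{t-j-1}$. A column in layer 0 has norm 1, and every other column has norm $\theta+(1-\theta)=1$. So $W_t$ is normalized.

### 4.2 Analysis of the construction

All of our lower bounds come from the following theorem.

THEOREM 4.1. *For every $0<\gamma<1/2$ there are constants $\rho<1$ and $C$ with the following property. Given an instance $\varphi$ of Gap-3SAT on $n$ variables and an integer $1\le t\le n$, one can construct in time $n^C(Cn/t)^{Ct}$ a normalized matrix $W$ with at least $n$ columns such that:*

*(a) if $\varphi$ is satisfiable, then $\Gamma(W)\le\rho^t$;*

*(b) if $\varphi$ is $\delta$-unsatisfiable, then $\Gamma(W)\ge\gamma$.*

The proof takes three lemmas. The first two determine when $A$ can cancel $R$, and the third treats the layers.

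LEMMA 4.2. *If $\varphi$ is satisfiable, there are $x_0$ and $z_0$ with $\|x_0\|=\|z_0\|=1$ and $R_0x_0=A_0z_0$.*

*Proof.* Let $\tau$ satisfy $\varphi$, and put $x_0(v,b)=(-1)^{b\tau(v)}/(2n)$. Put $z_0(u,\ell)=1/n$ if $\ell$ is the restriction of $\tau$ to the neighbors of $u$, and $z_0(u,\ell)=0$ otherwise. Both images equal $(-1)^{b\tau(u(i))}/(2nD)$ at $(u,i,b)$. ■

In the other case we must handle every real vector, including those concentrated on a tiny part of the instance. We treat small coordinates by Fourier decoding, in the manner of Håstad [11], and large coordinates by expansion. Expansion plays a related role in the geometric hardness results of [10]. What matters here is that the coefficient of $\|x\|$ below is close to 1.

LEMMA 4.3 (NO CANCELLATION). *If $\varphi$ is $\delta$-unsatisfiable, then for all $x\in\mathbb R^X$ and $z\in\mathbb R^Z$,*

$$\|Rx-Az\|\ \ge\ (1-\varepsilon)\|x\|-\varepsilon\|z\| .$$

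*Proof.* We may assume $\|x\|=1$. It suffices to find $y\in[-1,1]^Y$ with

$$\langle y,Rx\rangle\ge1-\varepsilon\qquad\text{and}\qquad\|A^Ty\|_\infty\le\varepsilon.\tag{3}$$

Let $(u,i,b)$ be a uniformly random row in $Y$. Here $u$, $i$ and $b$ are $r$-tuples, and neighbors and labels are taken coordinatewise. Put $v=u(i)$ and $\xi=(v,b)$. Then $(u,v)$ is the question pair of the repeated game, and $\xi$ is uniform on $X$. Write $F=|X|\,x$, so that $\mathbf E|F(\xi)|=1$. The definitions give

$$\langle y,Rx\rangle=\mathbf E[\,y\,F(\xi)\,],\qquad (A^Ty)(u,\ell)=\mathbf E\big[\,y\,(-1)^{\langle b,\ell(v)\rangle}\mid u\,\big].\tag{4}$$

We will *keep* some rows and *discard* the rest. We set $y=\mathrm{sgn}\,F(\xi)$ on kept rows and $y=0$ on discarded ones. Let $K=8/\varepsilon^2$. Call a row *light* if $|F(\xi)|<K$, and *heavy* otherwise.

*Light rows.* Let $\sigma(\xi)=\mathrm{sgn}\,F(\xi)$ when $|F(\xi)|<K$, and $\sigma(\xi)=0$ otherwise. For $w\in\{0,1\}^r$ put $\hat\sigma_v(w)=\mathbf E_b\,\sigma(v,b)(-1)^{\langle b,w\rangle}$, and define

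$$c(u)=\max_\ell\big|\mathbf E[\hat\sigma_v(\ell(v))\mid u]\big|,$$

with $c(u)=0$ if $u$ has no label.

By Parseval's identity, $\sum_w\hat\sigma_v(w)^2\le1$. So the second player in the repeated game can answer each $w$ with probability at least $\hat\sigma_v(w)^2$. Let the first player answer with a label attaining $c(u)$. By Jensen's inequality they win with probability at least $\mathbf E\,c(u)^2$. Hence $\mathbf E\,c(u)^2\le\varepsilon^5/64$, and

$$\Pr[c(u)>\varepsilon/2]\le\varepsilon^3/16.$$

Keep a light row exactly when $c(u)\le\varepsilon/2$. Light rows then contribute at most $\varepsilon/2$ in absolute value to each entry of $A^Ty$. The discarded light rows contribute at most $K\varepsilon^3/16=\varepsilon/2$ to $\mathbf E|F(\xi)|$.

*Heavy rows.* For $S\subseteq X$ let $\mu(S)=\Pr[\xi\in S]$ and $g_S(u)=\Pr[\xi\in S\mid u]$. We have $g_S=G^{\otimes r}h$, where $h(v)=\Pr_b[(v,b)\in S]$. The second singular value of $G^{\otimes r}$ is at most $\varepsilon/3$, and $\mathbf Eh^2\le\mathbf Eh=\mu(S)$. Therefore

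$$\mathbf E\,g_S(u)^2\le\mu(S)\big(\mu(S)+\varepsilon^2/9\big).\tag{5}$$

Let $S(s)=\{\xi':|F(\xi')|\ge s\}$. Keep a heavy row exactly when

$$g_{S(|F(\xi)|)}(u)\le\varepsilon/2 .$$

Fix $u$, and let $s$ be the least value of $|F(\xi)|$ among its kept heavy rows, if there are any. All these rows have $\xi\in S(s)$, so their conditional probability is at most $\varepsilon/2$. Thus heavy rows also contribute at most $\varepsilon/2$ in absolute value to each entry of $A^Ty$.

It remains to bound the discarded heavy rows. Put $T_s=S(\max\{s,K\})$. Then $\mu(T_s)\le1/K$ and $\int_0^\infty\mu(T_s)\,ds\le1$. If a heavy row is discarded and $0<s\le|F(\xi)|$, then $T_s\supseteq S(|F(\xi)|)$. Hence $\xi\in T_s$ and $g_{T_s}(u)>\varepsilon/2$. Using (5), the contribution of these rows to $\mathbf E|F(\xi)|$ is at most

$$\frac2\varepsilon\int_0^\infty\mathbf E\big[\mathbf 1_{T_s}(\xi)\,g_{T_s}(u)\big]\,ds=\frac2\varepsilon\int_0^\infty\mathbf E\,g_{T_s}(u)^2\,ds\le\frac2\varepsilon\Big(\frac{\varepsilon^2}8+\frac{\varepsilon^2}9\Big)\le\frac\varepsilon2 .$$

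Adding the bounds for light and heavy rows in (4) gives (3). ■

LEMMA 4.4. *Let $\rho=\theta/(1-\theta)<1$. If $\varphi$ is $\delta$-unsatisfiable, then $\Gamma(W_t)\ge\theta-\varepsilon$. If $\varphi$ is satisfiable, then the vector $f$ given by*

$$f_0=\theta\,x_0^{\otimes rt},\qquad f_j=\rho^j\,z_0^{\otimes rj}\otimes x_0^{\otimes r(t-j)}\quad(1\le j\le t)\tag{6}$$

*satisfies $\|W_tf\|=\rho^t\|f_0\|$.*

*Proof.* Suppose $\varphi$ is $\delta$-unsatisfiable, and consider a block $j<t$ of (2). Fix all positions other than $j+1$, apply Lemma 4.3, and sum over the values of the fixed positions. This shows that the block has norm at least

$$(1-\varepsilon)\theta\|f_j\|-\varepsilon(1-\theta)\|f_{j+1}\|.$$

The last block has norm $\theta\|f_t\|$. In the sum of these bounds, each $\|f_j\|$ has coefficient at least $(1-\varepsilon)\theta-\varepsilon(1-\theta)=\theta-\varepsilon$.

Now suppose $\varphi$ is satisfiable, and take $f$ as in (6). Every block $j<t$ vanishes, because $R_0x_0=A_0z_0$ and $\theta=(1-\theta)\rho$. The last block has norm $\theta\rho^t$, and $\|f_0\|=\theta$. ■

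The matrix $W_t$ has size $n^{O(t)}$, which already suffices for NP-hardness. To reach the size claimed in the theorem, we replace tuples by multisets. The saving is the same as in birthday repetition [1, 17]. Here it needs no new soundness argument, since restricting to a subspace cannot decrease a minimum.

*Proof of Theorem 4.1.* Regard an index of layer $j$ as a tuple of $rj$ elements of $Z_0$ followed by $r(t-j)$ elements of $X_0$. Call $f$ *symmetric* if each $f_j$ is invariant under permutations within each of these two groups. The vector (6) is symmetric. The uniform distributions on the orbits form a basis of the symmetric vectors. They have disjoint supports, so passing to coordinates in this basis preserves the $L_1$ norm.

If $f$ is symmetric, block $j<t$ of $W_tf$ is invariant under permutations of its $rj$ indices from $Z_0$, and under permutations of its $r(t-j-1)$ indices from $X_0$. The last block is invariant under all permutations of its indices. We can therefore replace each orbit of rows by its sum without changing $\|W_tf\|$. Let $W'$ be the resulting matrix, written in the orbit basis.

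Since $R$ preserves norms, each column of $W'$ has norm between $\theta$ and 1, and the columns of layer 0 have norm exactly 1. Let $W$ be $W'$ with every column rescaled to norm 1. Layer 0 alone has at least $n$ columns.

Scaling columns up cannot decrease $\Gamma$, so (b) follows from Lemma 4.4. For (a), multiply each coordinate of the vector (6), written in the orbit basis, by the norm of the corresponding column of $W'$. The new vector has norm at least $\|f_0\|$, and its image under $W$ has norm $\rho^t\|f_0\|$.

It remains to bound the running time. Both $X_0$ and $Z_0$ have at most $N=2^Dn$ elements. The number of multisets of size at most $rt$ from either set is at most

$$Q=\binom{N+rt}{rt}\le\Big(\frac{e(2^D+1)n}{t}\Big)^{rt}.$$

So $W$ has at most $(t+1)Q^2$ columns and at most $(t+1)|Y|Q^2$ rows, where $|Y|=(2Dn)^r$.

We compute $W'$ without forming $W_t$. A column is a pair of multisets. Its image under $R^{(j)}$ is obtained by drawing an ordered $r$-tuple without replacement from the multiset over $X_0$, applying $R$ to that tuple, recording the multisets that remain, and averaging over the draw. Its image under $A^{(j-1)}$ is obtained in the same way from the multiset over $Z_0$. Each average involves at most $N^r$ tuples, with explicit rational probabilities. The total time is polynomial in $n$ and $Q$. ■

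### 4.3 Consequences

We now choose the number of layers.

THEOREM 4.5. *Consider either normalized matrices and a constant $0<\gamma<1/2$, or weight matrices of cluster imbalance 1 and a constant $0<\gamma<1/3$.*

*(a) $\mathrm{Gap}(\gamma,\gamma')$ is NP-hard for every constant $\gamma'\in(0,\gamma)$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm solves $\mathrm{Gap}(\gamma,2^{-(\log k)^{1-\eta}})$, for any fixed $\eta\in(0,1)$.*

*(c) Under ETH, there is $\alpha>0$ such that no polynomial-time algorithm solves $\mathrm{Gap}(\gamma,k^{-\alpha/\log\log\log k})$.*

*(d) Under Gap-ETH, there is $\alpha>0$ such that for every $q\ge2$, no algorithm running in time $O(L^q)$ on inputs of length $L$ solves $\mathrm{Gap}(\gamma,k^{-\alpha/\log q})$. In particular, no polynomial-time algorithm approximates $\Gamma$ within a factor $k^{o(1)}$.*

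*For weight matrices, all four statements also hold when the minimum defining $\Gamma$ is restricted to vectors with coordinate sum zero.*

*Proof.* For weight matrices, choose a rational $a<1/2$ with $a/(1+a)\ge\gamma$. Apply Theorem 4.1 with $a$ in place of $\gamma$, and then apply Lemma 2.2. This gives the conclusions of Theorem 4.1 with a larger $C$, and with a witness of sum zero. So the two cases can be treated together.

Let $S$ be an upper bound on the running time of the reduction, and hence on $k$ and $L$. Each nonconstant threshold $\gamma'(k)$ in the statement is decreasing for large $k$, and $k\ge n$. It is therefore enough to ensure $\rho^t\le\gamma'(S)$.

(a) Take $t$ constant with $\rho^t\le\gamma'$.

(b) Take $t=\lceil(\log n)^{1/\eta}\rceil$ and $\log S=\Theta(t\log n)$. Then $S$ is quasi-polynomial in $n$, and $(\log S)^{1-\eta}=o(t)$.

(c) Start from 3SAT with $m$ clauses, so that $n\le m\,\mathrm{polylog}\,m$, and take $t=\lceil m/\log m\rceil$. We may take $\log S=\Theta(t\log\log m)$, which is $o(m)$. Since $\log\log\log S\sim\log\log m$, we have $\rho^t\le S^{-\alpha/\log\log\log S}$ for small enough $\alpha$.

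(d) Take $t=\lceil n/(C_1q^2)\rceil$, where $C_1$ is a large constant. For large $n$ we may take $\log_2S=2Ct\log_2(CC_1q^2)$, and then

$$q\log_2S\le\frac{4C\log_2(CC_1q^2)}{C_1q}\,n .$$

One choice of $C_1$ makes this less than $\kappa n$ for every $q\ge2$. With $C_1$ fixed we have $\log S=O(t\log q)$, so $\rho^t\le S^{-\alpha/\log q}$ for some $\alpha>0$ independent of $q$. An algorithm as in the statement would then solve Gap-3SAT in time $O(S^q)=O(2^{\kappa n})$. Finally, a $k^{o(1)}$-approximation would separate $\gamma$ from $k^{-\alpha/\log q}$ for all large $k$. ■

COROLLARY 4.6. *Let $0<\gamma'<\gamma<1$ be constants. For normalized matrices, $\mathrm{Gap}(\gamma,\gamma')$ is solvable in polynomial time if $\gamma'<2\gamma-1$, and is NP-hard if $\gamma'>2\gamma-1$. For weight matrices it is NP-hard if $\gamma'>(3\gamma-1)/2$.*

*Proof.* By Theorem 3.2, Algorithm 1 returns at least $2\gamma-1$ when $\Gamma\ge\gamma$, and at most $\gamma'$ when $\Gamma\le\gamma'$. This proves the first claim.

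If $\gamma'>2\gamma-1$, choose a rational $\eta$ with $\max\{0,2\gamma-1\}<\eta<\gamma'$. Lemma 2.1 reduces

$$\mathrm{Gap}\Big(\frac{\gamma-\eta}{1-\eta},\ \frac{\gamma'-\eta}{1-\eta}\Big)$$

to $\mathrm{Gap}(\gamma,\gamma')$. The first parameter is below $1/2$ and the second is positive, so Theorem 4.5(a) applies.

For weight matrices choose $\max\{0,(3\gamma-1)/2\}<\eta<\gamma'$ instead. The first parameter is then below $1/3$, and Lemma 2.1 preserves nonnegativity. ■

## 5. NOTES AND OPEN PROBLEMS

On normalized matrices, Algorithm 1 approximates $1-\Gamma$ within a factor 2, and Corollary 4.6 shows that every smaller constant factor is NP-hard. Our reductions send unsatisfiable formulas to matrices with large $\Gamma$. So in the hard range, matrices with $\Gamma\ge\gamma$ cannot all have short, efficiently checkable proofs that $\Gamma>\gamma'$, unless NP = coNP. We have not settled the boundary case $\gamma'=2\gamma-1$.

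For weight matrices we have located the threshold only between $1/3$ and $1/2$. The loss comes from the rows that Lemma 2.2 adds to simulate signs. It would be interesting to know whether an algorithm can exploit nonnegativity to go below $1/2$.

Finally, the exponent in Theorem 4.5(d) depends on the degree of the running time. Is there one constant $\alpha>0$ for which approximating $\Gamma$ within $k^{\alpha}$ is NP-hard? In the other direction, can a polynomial-time algorithm improve the exponent in the factor $\sqrt k$ of Theorem 3.2?
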